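# Bias-Variance Decompositions for Margin Losses: One Learner Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood, Mu and Brown (2022) showed that a strictly convex differentiable margin loss has a bias-variance decomposition around the mean model, valid for *all* learners, exactly when it is gradient-symmetric. We prove a sharp quantitative form of this equivalence for a *single given* learner. For a broad class of linear learners, the best label-independent variance term has worst-case error between $\rho$ and $2\rho$, where $\rho$ is the uniform distance from the odd part of the loss to the linear functions. Both constants are optimal. Neither convexity nor continuity is needed, and the lower bound also holds for linear central models other than the mean. For more general linear learners, some losses that are not gradient-symmetric do decompose exactly, and we classify them. We extend the bounds to Lipschitz multiclass losses and to ReLU networks.

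## 1 INTRODUCTION

A bias-variance decomposition writes the expected risk of a learner as the risk of a central model plus a variance term that can be computed without labels. The squared loss has one (Geman et al., 1992), as do proper scoring rules (Buja et al., 2005) and Bregman divergences (Pfau, 2013). Converses are known too. Wood et al. (2022) identify the *gradient-symmetric* losses as the only strictly convex differentiable margin losses that decompose around the mean model. Heskes (2025) identifies reparameterized Bregman divergences as the only continuous divergences with a clean decomposition.

Both converses require the decomposition to hold for every distribution of predictions. They therefore show that each of the remaining losses fails for *some* learner. This leaves open whether it fails for the learner actually in use, how large the failure is, and whether another central model from the same class would repair it. We answer these questions, with the following contributions.

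- For a fixed linear learner, we determine the error of the best label-independent decomposition up to an optimal factor of two (Theorem 1). The zero-error case contains the theorem of Wood et al.
- We show that their equivalence is false for certain linear learners. Under a general-position and a growth condition, the exceptional losses are precisely those whose odd part is a nonlinear polynomial (Theorem 2).
- We prove the same two-sided bound for Lipschitz losses with any number of classes, and for piecewise affine models such as ReLU networks (Theorem 3).
- For ReLU networks without bias terms and losses such as the hinge, we characterize exact decomposition with no general-position assumption (Theorem 4).

## 2 PRELIMINARIES

**Margin Losses.** A margin loss is a locally bounded Borel function $\ell:\mathbb R\to\mathbb R_+$. It charges $\ell(yv)$ for the score $v$ and label $y\in\{-1,+1\}$. Its even and odd parts are

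$$\ell_e(v)=\tfrac12\big(\ell(v)+\ell(-v)\big),\qquad h(v)=\tfrac12\big(\ell(v)-\ell(-v)\big),$$

so that $\ell(yv)=\ell_e(v)+yh(v)$. The loss is *linear odd* if $h(v)=cv$ for a constant $c$ (Patrini et al., 2016). For strictly convex differentiable losses this is the same as gradient-symmetry, which asks that $\ell'(v)+\ell'(-v)$ be constant. We measure the failure of this property by

$$\rho(\ell)=\inf_{c\in\mathbb R}\ \operatorname*{ess\,sup}_{v\in\mathbb R}|h(v)-cv|\ \in[0,\infty].$$

Thus $\rho(\ell)=0$ exactly when $h$ is linear almost everywhere (a.e.). Essential suprema, also written $\|\cdot\|_\infty$, refer to Lebesgue measure.

**Learners.** A learner is a jointly measurable function $f(x;D)$ of an input $x\in\mathbb R^d$ and a random variable $D$. The latter collects the training set and any other randomness, and is independent of the test pair $(X,Y)$. We abbreviate $f(x;D)$ to $f(x)$. Throughout, $\mathbb E_D|f(x)|$ and $\mathbb E_D\,\ell(\pm f(x))$ are assumed finite for every $x$. A *central model* is a non-random Borel function $f_0$. The usual choice is the mean $f^*=\mathbb E_Df$.

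**Bias-Variance Decompositions.** Theorem 2 of Wood et al. (2022) states that, for strictly convex differentiable $\ell$, the identity

$$\mathbb E_{XY}\mathbb E_D\,\ell(Yf)=\mathbb E_{XY}\,\ell(Yf^*)+\mathbb E_X\mathbb E_D\,B_\ell(f,f^*)\tag{1}$$

holds for all learners and all test distributions if and only if $\ell$ is gradient-symmetric. Here $B_\ell(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)$ is the Bregman divergence of $\ell$.

## 3 BIAS-VARIANCE DECOMPOSITION FOR A SINGLE LEARNER

### 3.1 Decomposition for Linear Learners

We allow the variance term to depend in any way on the loss, the learner and the input. Only dependence on the test label is forbidden.

**Definition 1 (Decomposition Error).** The decomposition error of $\ell$ for the learner $f$ around $f_0$ is

$$\Delta=\inf_{V:\mathbb R^d\to\mathbb R}\ \operatorname*{ess\,sup}_{x}\ \max_{y}\ \big|\mathbb E_D\,\ell(yf(x))-\ell(yf_0(x))-V(x)\big|.$$

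The even/odd splitting, already used by Patrini et al. (2016) and Wood et al. (2022), identifies the best $V$. Put

$$V_0(x)=\mathbb E_D\,\ell_e(f(x))-\ell_e(f_0(x)),\qquad g(x)=\mathbb E_D\,h(f(x))-h(f_0(x)).$$

**Proposition 1.** *The infimum is attained at $V_0$, and $\Delta=\|g\|_\infty$. Whenever the terms are integrable,*

$$\underbrace{\mathbb E_{XY}\mathbb E_D\,\ell(Yf)}_{\text{expected risk}}=\underbrace{\mathbb E_{XY}\,\ell(Yf_0)}_{\text{noise + bias}}+\underbrace{\mathbb E_XV_0(X)}_{\text{variance}}+\underbrace{\mathbb E_{XY}[Yg(X)]}_{\text{remainder}}.\tag{2}$$

*If $\ell$ is continuous and $f_0=f^*$, then $|g|\le2\rho(\ell)$ everywhere, for every learner.*

All proofs are in the appendices. When $f_0=f^*$, the term $V_0$ is non-negative for convex $\ell$, and it equals $\mathbb E_DB_\ell(f,f^*)$ for gradient-symmetric $\ell$. Our task is to bound $\Delta$ from below without being free to choose the learner.

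**Definition 2 (Transversal and Oriented Learners).** A *linear learner* has the form $f(x)=\langle w,x\rangle+b$, with $(w,b)$ random and integrable.

It is *transversal* to the linear model $f_0(x)=\langle w_0,x\rangle+b_0$ if $w$ and $w_0$ are almost surely linearly independent.

It is *oriented* if it is of either of the following kinds:

- *one-sided*: for some fixed $u$, the variable $\langle w,u\rangle$ is almost surely non-negative, and is positive with positive probability;
- *symmetric*: $(w,b)-\mathbb E(w,b)$ has the same law as its negative.

If $d\ge2$ and $w$ has a density, the learner is transversal to every non-constant linear model. A learner is one-sided as soon as one of its weights has a fixed sign, and it is symmetric if its parameters are jointly Gaussian.

**Theorem 1 (Sharp Decomposition for One Learner).** *Let $\ell$ be a margin loss and let $f$ be an oriented linear learner, transversal to a linear model $f_0$. Assume at least one of the following:*

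- *(G1) $\ell$ is non-increasing;*
- *(G2) for some $N\ge1$ and $C$, we have $|h(v)|\le C(1+|v|)^N$ a.e. and $\mathbb E(|w|+|b|)^N<\infty$;*
- *(G3) $(w,b)$ takes finitely many values.*

*Then $\Delta\ge\rho(\ell)$. For $f_0=f^*$,*

$$\rho(\ell)\ \le\ \Delta\ \le\ 2\rho(\ell).\tag{3}$$

*Unless $h=0$ a.e., we have $\Delta=0$ if and only if $\rho(\ell)=0$ and $f_0=f^*$. Under (G2) or (G3), orientation can be omitted if $h(v)=o(|v|^3)$ as $|v|\to\infty$.*

The bounds do not depend on the dimension or on how concentrated the weights are.

**Proposition 2 (Optimality).** *Neither constant in (3) can be improved. Moreover, suppose $h(v)-cv$ is bounded and monotone for some $c$. Then $\Delta=\rho(\ell)$ around $f^*$ for every symmetric linear learner transversal to $f^*$.*

This gives the exact decomposition error of many standard losses. In Table 1, $\operatorname{clip}(v)=\max(-1,\min(1,v))$.

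| Name | $\ell(v)$ | $h(v)$ | $\Delta=\rho(\ell)$ |
|---|---|---|---|
| Squared | $(1-v)^2$ | $-2v$ | $0$ |
| Logistic | $\ln(1+e^{-v})$ | $-v/2$ | $0$ |
| Zero-one | $\mathbf 1[v\le0]$ | $-\tfrac12\operatorname{sgn}v$ | $1/2$ |
| Hinge | $(1-v)_+$ | $-\tfrac12(v+\operatorname{clip}v)$ | $1/2$ |
| Smooth hinge | $\frac1t\ln(1+e^{-t(v-1)})$ | $\tfrac12\big(\ell(v)-\ell(v+2)-1-v\big)$ | $1/2$ |
| Sigmoid | $1-\tanh v$ | $-\tanh v$ | $1$ |
| Squared hinge | $(1-v)_+^2$ | $-\tfrac12(1+v)^2$ for $v\ge1$ | $\infty$ |
| Exponential | $e^{-v}$ | $-\sinh v$ | $\infty$ |

*Table 1: Decomposition Error Around $f^*$ for Any Symmetric Transversal Linear Learner.*

The lower bound comes from moving parallel to the central decision boundary. This leaves $f_0$ fixed but changes every realization of $f$. In affine coordinates $x=(t,s)\in\mathbb R\times\mathbb R^{d-1}$ with $t=f_0(x)$, transversality says that

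$$f(t,s)=\alpha t+\langle\beta,s\rangle+\gamma,\qquad\beta\ne0\ \text{almost surely}.\tag{4}$$

When $\rho(\ell)$ is finite, the effect is visible in the risk under an explicit distribution.

**Proposition 3 (Remainder at a Finite Scale).** *Let $f$ be a linear learner transversal to $f_0=f^*$. Suppose $r(v)=h(v)-cv$ satisfies $|r|\le\rho<\infty$ everywhere. Fix $v,S>0$. Let $Y$ be uniform and $X=(Yv,SZ)$, where $Z$ is an independent standard Gaussian vector. Then*

$$\big|\mathbb E[Yg(X)]\big|\ \ge\ |r(v)|-\rho\,\mathbb E_D\min\Big\{1,\frac{|\alpha|v}{S|\beta|}\Big\}.$$

Reversing the labels preserves the law of $X$ and changes the sign of the remainder. Every label-independent variance term therefore errs by at least this amount for one of the two labellings. The main difficulty in Theorem 1 is that $\rho(\ell)$ is not known to be finite in advance.

### 3.2 The Exceptional Losses

Without orientation, gradient-symmetry need not be necessary. Consider

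$$\ell(v)=\ln(1+e^{-v})+\max(-v,0)^3,\qquad h(v)=-\tfrac12(v+v^3).\tag{5}$$

This loss is decreasing, strictly convex and twice differentiable, and $\rho(\ell)=\infty$. Take $b=0$. Let $w$ equal $(2,\pm\sqrt3)$ with probability $2/5$ each and $(-3,\pm\sqrt8)$ with probability $1/10$ each. Then $\mathbb Ef(x)=x_1$ and $\mathbb Ef(x)^3=x_1^3$, so $g\equiv0$. For this transversal learner, (1) holds under every test distribution.

All exceptions arise from such coincidences of moments.

**Theorem 2 (Classification of Exact Decompositions).** *Let $f$ be a linear learner transversal to a linear model $f_0$, and assume (G2) or (G3).*

1. *If $\Delta<\infty$, there is an odd polynomial $P$ with $\|h-P\|_\infty\le\Delta$ such that $\mathbb E_DP(f(x))-P(f_0(x))$ is constant in $x$.*
2. *We have $\Delta=0$ if and only if $h$ agrees a.e. with an odd polynomial $P$ satisfying*
$$\mathbb E\big[P^{(j)}(b)\,w^{\otimes j}\big]=P^{(j)}(b_0)\,w_0^{\otimes j}\qquad\text{for all }j\ge0.$$

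*Conversely, every margin loss with polynomial odd part has $\Delta=0$ around $f^*$ for some finitely valued linear learner on $\mathbb R^2$ that is transversal to $f^*$.*

Transversality cannot simply be omitted from Theorems 1 and 2. The strictly convex loss $(1-v)^2+1+\sin v$ has $\rho=1$. Yet $g\equiv0$ around the mean for the learner $f(x)=x_1\pm2\pi$ with a fair random sign.

### 3.3 Comparison to the Decomposition of Wood et al.

Theorem 1 contains the equivalence stated in Section 2. Sufficiency is Proposition 1 with $\rho=0$. For necessity, it is enough that (1) hold for any one finitely valued, oriented, transversal linear learner, since (G3) puts no restriction on the loss. If (1) is read at each input, one data distribution is also enough.

**Corollary 1 (One Learning Problem).** *Let $\ell$ be strictly convex and differentiable, and assume the hypotheses of Theorem 1 with $f_0=f^*$. Let $X$ have an everywhere positive density, and let $\mathbb P(Y=-1\mid X)>0$ almost surely. Then (1) holds conditionally on $X$, almost surely, if and only if $\ell$ is gradient-symmetric.*

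Their ambiguity decomposition (their Theorem 8), which extends that of Krogh and Vedelsby (1995), is strengthened in the same way.

**Corollary 2 (Ambiguity for One Ensemble).** *Let $f_1,\dots,f_M$ be linear models with average $\bar f$. Suppose that each weight vector $w_i$ is linearly independent of that of $\bar f$, and that $\langle w_i,u\rangle>0$ for some $u$ and all $i$. For any margin loss, there is a function $V$ with*

$$\ell(y\bar f(x))=\frac1M\sum_{i=1}^M\ell(yf_i(x))-V(x)$$

*for both labels and a.e. $x$ if and only if $\rho(\ell)=0$.*

## 4 DECOMPOSITIONS FOR NETWORKS AND MULTICLASS LOSSES

### 4.1 Piecewise Affine Models and Many Classes

Now let the labels range over any finite set, let the scores lie in $\mathbb R^k$, and let $\ell_y:\mathbb R^k\to\mathbb R$ be the loss for label $y$. Define $\Delta$ as before, with $\ell_y(v)$ in place of $\ell(yv)$, and put

$$\rho(\ell)=\inf_{A,\,(a_y)}\ \sup_v\ \max_y\ |\ell_y(v)-A(v)-a_y(v)|.$$

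Here $A$ is an arbitrary function and each $a_y$ is affine. For continuous binary margin losses this agrees with the earlier definition, because $h$ is odd.

We have $\rho=0$ exactly when all differences $\ell_y-\ell_{y'}$ are affine. Examples are softmax cross-entropy and the Fenchel–Young losses (Blondel et al., 2020). The multiclass hinge loss of Crammer and Singer (2001) has $\rho=1/2$ for every number of classes (Appendix C).

For a unit vector $z$, say that a function $F$ is *affine around the ray $z$, with slope $W$*, if $F(x)-Wx$ is constant on some truncated cone

$$\big\{x:\ |x|>R,\ \big|x/|x|-z\big|<\delta\big\},\qquad R,\delta>0.$$

A ReLU network has finitely many polyhedral pieces. It therefore has this property for every $z$ outside finitely many hyperplanes (compare Hein et al., 2019).

**Theorem 3 (Networks and Multiclass Losses).** *Let every $\ell_y$ be Lipschitz. Let $f(\cdot\,;D):\mathbb R^d\to\mathbb R^k$ have Lipschitz constant $\Lambda$, where $\mathbb E\Lambda<\infty$ and $\mathbb E|f(0)|<\infty$. Suppose that $f$ is almost surely affine around a fixed ray $z$, with slope $W$. The cone may depend on $D$.*

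*Let $f_0$ be either $f^*$, with $W_0=\mathbb EW$, or any Lipschitz function that is affine around $z$ with slope $W_0$. Suppose that*

$$W_0z=0\qquad\text{and}\qquad\operatorname{rank}\begin{pmatrix}W_0\\W\end{pmatrix}=2k\quad\text{almost surely}.$$

*Then $\Delta\ge\rho(\ell)$. For $f_0=f^*$ we also have $\Delta\le2\rho(\ell)$.*

In the binary case, the hypothesis asks for transversality in just one direction along which the central decision boundary runs to infinity. For multiclass linear learners and linear $f_0$, only the rank condition is needed, since any unit $z\in\ker W_0$ will serve.

### 4.2 Homogeneous Models

A model is *homogeneous* if $f(tx)=tf(x)$ for all $t>0$. ReLU networks of any depth without bias terms are examples. For such models, a single ray of inputs determines the answer.

**Theorem 4 (Homogeneous Models).** *Let $\ell$ be a Lipschitz margin loss whose derivative has bounded variation on $\mathbb R$, and suppose that $\ell$ is not linear odd. Let $f$ and $f_0$ be homogeneous. For any input $x$, we have $g(tx)=0$ for all $t>0$ if and only if one of the following holds:*

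1. *$f(x)=f_0(x)$ almost surely;*
2. *$f_0(x)=0$ and $f(x)$ is symmetric about zero.*

*Consequently, $\Delta=0$ if and only if one of these alternatives holds at almost every $x$.*

The regularity assumption holds for every convex Lipschitz loss, and also for the ramp and sigmoid losses. Under the hinge loss, for example, a homogeneous network decomposes exactly only if its output is deterministic at almost every input where $f_0\ne0$. Example (5) shows that some restriction on the loss is needed.

## 5 CONNECTIONS TO EXISTING WORK

### 5.1 Connection to Bregman Divergences

The decompositions of Buja et al. (2005), Pfau (2013), Wood et al. (2023) and Heskes (2025) use a central prediction chosen separately at each input. For the exponential loss this is $\operatorname{arsinh}(\mathbb E_D\sinh f)$, which indeed gives $g\equiv0$. Brown and Ali (2024) point out that such a central model may lie outside the model class.

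Theorem 1 shows when this is unavoidable. Take $d\ge2$, a one-sided linear learner whose weights have a density, and a non-increasing loss. Every non-constant linear central model then incurs an error of at least $\rho(\ell)$. For the exponential loss this error is infinite.

### 5.2 Connection to Ridge Functions

For linear learners, the equation $g=0$ expresses one ridge function as a mixture of others. For *finite* sums, uniqueness up to polynomials is classical (Buhmann and Pinkus, 1999; Pinkus, 2013), and Lemma 2 below is the usual differencing argument. That argument uses one difference per direction, so it does not apply to continuously distributed weights.

For general weights, Lemma 1 combines two familiar ideas. One is that the Fourier transform of a ridge function is supported on a line. This fact underlies the Radon-transform analysis of wide networks (Ongie et al., 2020). The other is the use of averaging to prove stability of functional equations (Székelyhidi, 1986). Our estimate allows the directions of $w$ to accumulate at that of $w_0$, and it gives the optimal constant.

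### 5.3 Connection to Random-Effects Models

Wang and Louis (2003) construct random *intercepts* for which an average of logistic regression models is again a logistic regression model. In our notation, these are solutions of $g=0$ with non-polynomial $h$ and with $w$ parallel to $w_0$. Theorem 2 shows that they have no counterpart for transversal random slopes.

## 6 CONCLUSION

For a broad range of individual learners, the decomposition error of a loss equals its distance from the linear odd losses, up to an optimal factor of two. In these settings, linearity of the odd part is necessary even when only one learner is of interest.

Our lower bounds let the inputs range over all of $\mathbb R^d$. Some condition of this kind is needed, since the hinge loss is affine on $[-1,1]$. We leave open the case of infinitely valued learners with non-monotone losses whose odd part grows faster than every polynomial.

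## A Proofs for Section 3.1

**Proof of Proposition 1.** At each input,

$$\mathbb E_D\,\ell(yf)-\ell(yf_0)=V_0+yg.$$

Integrating gives (2). Since $\max_y|V_0-V+yg|=|V_0-V|+|g|$, the choice $V=V_0$ is optimal and $\Delta=\|g\|_\infty$.

If $f_0=f^*$ and $r(v)=h(v)-cv$, the linear terms cancel, leaving

$$g=\mathbb E_D\,r(f)-r(f^*).\tag{6}$$

For continuous $r$, this is at most $2\|r\|_\infty$ in absolute value. Take the infimum over $c$. ∎

In the rest of this appendix, $f$ is a linear learner transversal to $f_0$. In particular, $w_0\ne0$ and $w\ne0$ almost surely. If $E\subset\mathbb R$ is null, Fubini's theorem then gives $f_0(x)\notin E$ and $\mathbb P(f(x)\in E)=0$ for a.e. $x$. Bounds on $h$ that hold only a.e. may therefore be used in estimating $\|g\|_\infty$.

The first lemma is the main step.

**Lemma 1.** *Assume (G2) and $\Delta<\infty$. Then there is an odd polynomial $P$ of degree at most $N$ with $\|h-P\|_\infty\le\Delta$. Moreover,*

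$$Q(x)=\mathbb E_DP(f(x))-P(f_0(x))$$

*is constant, and it is zero if $\Delta=0$.*

*Proof.* Use the coordinates (4). The triple $(\alpha,\beta,\gamma)$ is a fixed linear function of $(w,b)$, so it has a finite $N$th moment.

*Averaging.* Choose a Schwartz probability density $\chi$ on $\mathbb R^{d-1}$ whose Fourier transform is supported in the unit ball. For instance, normalize $|\vartheta|^2$, where $\widehat\vartheta$ is non-zero, smooth and supported in the ball of radius $1/2$. Put

$$\chi_S(s)=S^{1-d}\chi(s/S),\qquad g_S(t)=\int g(t,s)\chi_S(s)\,ds.$$

Then $\|g_S\|_\infty\le\Delta$. Along some sequence $S\to\infty$, the functions $g_S$ converge weak-$*$ in $L^\infty(\mathbb R)$ to a function $g_\infty$ with $\|g_\infty\|_\infty\le\Delta$.

*Testing away from frequency zero.* Let $\varphi$ be a Schwartz function on $\mathbb R$ whose Fourier transform vanishes on $[-\delta,\delta]$ for some $\delta>0$. By (G2) and Fubini's theorem,

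$$\int g_S\varphi=\mathbb E_DI_S-\int h\varphi,\qquad I_S=\iint h(\alpha t+\langle\beta,s\rangle+\gamma)\,\varphi(t)\chi_S(s)\,dt\,ds.\tag{7}$$

Fix $D$, and consider the image of the measure $\varphi(t)\chi_S(s)\,dt\,ds$ under $(t,s)\mapsto\alpha t+\langle\beta,s\rangle$. Its Fourier transform is

$$\xi\mapsto\widehat\varphi(\alpha\xi)\,\widehat\chi(S\xi\beta).$$

This can be non-zero only if both $|\alpha\xi|>\delta$ and $S|\xi||\beta|\le1$. There are two cases.

- If $S|\beta|\ge|\alpha|/\delta$, the two inequalities are incompatible. The image measure is then zero, and $I_S=0$.
- If $S|\beta|<|\alpha|/\delta$, substituting $s=S\sigma$ gives
$$|I_S|\le C\iint\Big(1+|\alpha||t|+\frac{|\alpha||\sigma|}{\delta}+|\gamma|\Big)^N|\varphi(t)|\chi(\sigma)\,dt\,d\sigma\le C'(1+|\alpha|+|\gamma|)^N,$$
where $C'$ depends on neither $S$ nor $D$.

Since $\beta\ne0$ almost surely, the first case holds for all sufficiently large $S$. The second case supplies an integrable bound. Dominated convergence gives $\mathbb E_DI_S\to0$, and (7) yields $\int(h+g_\infty)\varphi=0$.

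*Identifying the polynomial.* This holds for all such $\varphi$, so the Fourier transform of the tempered distribution $h+g_\infty$ is supported at the origin. Hence $h+g_\infty$ agrees a.e. with a polynomial $P$, and $\|h-P\|_\infty\le\Delta$. Because $h$ is odd, replacing $P$ by its odd part preserves this bound. By (G2), $\deg P\le N$.

It follows that $Q$ is a well-defined polynomial. We have $|Q-g|\le2\Delta$ a.e., so $|Q|\le3\Delta$ everywhere. A bounded polynomial is constant, and this one vanishes if $\Delta=0$. ∎

The next two lemmas show that, in the other cases of Theorem 1, a finite error forces (G2).

**Lemma 2.** *If (G3) holds and $\Delta<\infty$, then (G2) holds.*

*Proof.* Let $f_1,\dots,f_M$ be the values that $f$ takes with positive probability, and let $w_i$ be their weight vectors. By transversality, there are vectors $e_i$ with $\langle w_i,e_i\rangle=0$ and $\langle w_0,e_i\rangle=1$.

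Apply to $g$ the $M$ commuting operators $F\mapsto F(\cdot+e_i)-F$. The $i$th operator annihilates $h\circ f_i$. Writing $\nabla h(v)=h(v+1)-h(v)$, we obtain $\|\nabla^Mh\|_\infty\le2^M\Delta$.

If $F$ is locally bounded and $|\nabla F|\le C(1+|v|)^j$ a.e., then telescoping from $[0,1)$ gives $|F|\le C'(1+|v|)^{j+1}$ a.e. Applying this $M$ times gives the growth bound with $N=M$. All moments of $(w,b)$ are finite. ∎

**Lemma 3.** *If $f$ is oriented, (G1) holds and $\Delta<\infty$, then (G2) holds with $N=1$.*

*Proof.* The function $q=-h$ is odd and non-decreasing. We may assume that it is unbounded. We first find random variables $a\ge0$, $\theta$, $\zeta$ and a constant $C$ such that $\mathbb P(a>0,\ \theta>0)>0$ and

$$\mathbb E\big[q(\zeta+a+\theta s)-q(\zeta+\theta s)\big]\le C\qquad\text{for a.e. }s\in\mathbb R.\tag{8}$$

*One-sided case.* Put $a=\langle w,u\rangle$. By transversality, there is $z\perp w_0$ such that $\theta=\langle w,z\rangle$ satisfies $\mathbb P(a>0,\ \theta>0)>0$. By Fubini's theorem, there is $x_0$ such that $|g|\le\Delta$ at both $x_0+sz$ and $x_0+u+sz$ for a.e. $s$. The model $f_0$ is constant on each of these two lines. Subtracting the two bounds gives (8), with $\zeta=f(x_0)$.

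*Symmetric case.* Since $f(x)$ has the same law as $2f^*(x)-f(x)$ and $q$ is odd,

$$2\,\mathbb E\,q(f(x))=\mathbb E\big[q(f(x))-q(f(x)-2f^*(x))\big].\tag{9}$$

The right side is non-positive where $f^*\le0$ and non-negative where $f^*\ge0$. Hence $q(f_0)\le\Delta$ a.e. on $\{f^*\le0\}$, and $q(f_0)\ge-\Delta$ a.e. on $\{f^*\ge0\}$.

As $q$ is unbounded, $f_0$ is bounded above on the first set and bounded below on the second. Since $w_0\ne0$, neither set is all of $\mathbb R^d$. They are therefore half-spaces, and $\mathbb Ew$ is a non-zero multiple of $w_0$.

Choose $z\perp w_0$ such that $\theta=\langle w,z\rangle$ is positive with positive probability. Choose $x_0$ with $f^*(x_0)>0$ and $|g(x_0+sz)|\le\Delta$ for a.e. $s$. Both $f_0$ and $f^*$ are constant on this line. Thus (9) gives (8), with $a=2f^*(x_0)$ and $\zeta=f(x_0)-a$.

*From (8) to linear growth.* Choose $\varepsilon\in(0,1)$ so that the event

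$$E=\{a\ge\varepsilon,\ \ \varepsilon\le\theta\le1/\varepsilon,\ \ |\zeta|\le1/\varepsilon\}$$

has positive probability. On $E$, for every $S$ with $\varepsilon S-1/\varepsilon\ge\varepsilon+1/\varepsilon$, monotonicity gives

$$\begin{aligned}\int_0^S\big[q(\zeta+a+\theta s)-q(\zeta+\theta s)\big]ds&\ge\frac1\theta\left(\int_{\zeta+\theta S}^{\zeta+\theta S+\varepsilon}q-\int_\zeta^{\zeta+\varepsilon}q\right)\\&\ge\varepsilon^2\big[q(\varepsilon S-1/\varepsilon)-q(\varepsilon+1/\varepsilon)\big].\end{aligned}$$

The integrand in (8) is also non-negative outside $E$. Integrating (8) over $[0,S]$ therefore bounds the last expression by $CS/\mathbb P(E)$. So $q(v)=O(v)$ as $v\to\infty$, and oddness completes the proof. ∎

**Proof of Theorem 1.** For the lower bound we may assume $\Delta<\infty$. By Lemmas 2 and 3, (G2) holds. Let $P$ and $Q$ be as in Lemma 1. It suffices to show that $P$ is linear.

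If $h(v)=o(|v|^3)$, this follows at once, because $P$ is odd and $\|h-P\|_\infty<\infty$. Under (G2) or (G3), orientation has not been used so far.

In general, suppose that $P$ has odd degree $n\ge3$. Since $Q$ is constant, its terms of degree $n$ vanish:

$$\mathbb E\langle w,x\rangle^n=\langle w_0,x\rangle^n\qquad\text{for all }x.\tag{10}$$

Substitute $x=u+sz$ with $z\perp w_0$ and take the coefficient of $s^2$. Then sum over $z$ in an orthonormal basis of $w_0^\perp$. With $\pi$ the orthogonal projection onto $w_0^\perp$, this gives

$$\mathbb E\big[\langle w,u\rangle^{n-2}\,|\pi w|^2\big]=0\qquad\text{for every }u.\tag{11}$$

By transversality, $|\pi w|>0$ almost surely. If $f$ is one-sided, the vector $u$ from Definition 2 contradicts (11).

If $f$ is symmetric, write $w=w^*+\xi$ with $w^*=\mathbb Ew$. The left side of (10) vanishes for $x\perp w^*$, so $w_0$ lies in the span of $w^*$. Thus $w^*\ne0$ and $\pi w=\pi\xi$. Take $u=w^*$, and put $a=|w^*|^2>0$ and $\eta=\langle\xi,w^*\rangle$. By symmetry, the left side of (11) equals

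$$\tfrac12\,\mathbb E\Big[\big((\eta+a)^{n-2}-(\eta-a)^{n-2}\big)\,|\pi\xi|^2\Big].$$

This is positive because odd powers are strictly increasing, which again contradicts (11).

Hence $P(v)=cv$ and $\rho(\ell)\le\Delta$.

For $f_0=f^*$, the upper bound follows from (6) and the remark on null sets. In particular, $\rho(\ell)=0$ and $f_0=f^*$ give $\Delta=0$. Conversely, let $\Delta=0$ and suppose $h$ is not a.e. zero. Then $h(v)=cv$ a.e. with $c\ne0$, and $0=Q=c(f^*-f_0)$. ∎

**Proof of Proposition 2.** Let $r(v)=h(v)-cv$ be bounded and monotone, so that $\sup|r|=\rho(\ell)$. Changing the sign of $r$ does not affect $|g|$ in (6), so take $r$ non-decreasing.

Write $f(x)=m+\xi$, where $m=f^*(x)$ and $\xi$ is symmetric. For $m\ge0$, both $r(m)$ and

$$\mathbb E\,r(m+\xi)=\tfrac12\,\mathbb E\big[r(\xi+m)-r(\xi-m)\big]$$

lie in $[0,\rho(\ell)]$. For $m\le0$, both lie in $[-\rho(\ell),0]$. Thus $\Delta\le\rho(\ell)$, and Theorem 1 under (G2) gives equality. In particular, the lower constant is optimal.

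This argument gives the finite entries of Table 1. For the smooth hinge, note that $\ell(v)-\ell(v+2)$ decreases from $2$ to $0$. The infinite entries follow from Theorem 1 under (G1).

For the upper constant, take the hinge loss. Let $f(x)$ equal $x_1$ with probability $p\in(0,1)$ and $x_2$ otherwise. This learner is one-sided and transversal to its mean. On the non-empty open set where $x_2<-1$ and $px_1+(1-p)x_2>1$,

$$g=-\tfrac12\big[p-(1-p)-1\big]=1-p=2(1-p)\rho(\ell).$$

Let $p\to0$. ∎

**Proof of Proposition 3.** By (6) and oddness,

$$\mathbb E[Yg(X)]=\mathbb E[Yr(f(X))]-r(v).$$

Given $D$ and $Y=\pm1$, the score $f(X)$ is Gaussian with mean $\gamma\pm\alpha v$ and standard deviation $S|\beta|$. The $L^1$ distance between these two densities is at most $2\min\{1,|\alpha|v/(S|\beta|)\}$. The quantity $\big|\mathbb E[Yr(f(X))\mid D]\big|$ is at most $\rho/2$ times that distance. Average over $D$. ∎

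## B Proofs for Sections 3.2 and 3.3

**Proof of Theorem 2.** Part 1 follows from Lemmas 1 and 2.

For part 2, if $\Delta=0$, those lemmas give $h=P$ a.e. and $Q=0$. Conversely, these two properties give $g=0$ a.e. By Taylor's formula,

$$Q(x)=\sum_{j\ge0}\frac1{j!}\Big(\mathbb E\big[P^{(j)}(b)\langle w,x\rangle^j\big]-P^{(j)}(b_0)\langle w_0,x\rangle^j\Big).$$

So $Q=0$ is equivalent to the stated tensor identities.

For the last assertion, fix $n\ge\max(1,\deg h)$. Let $\Phi(w)$ be the vector of all monomials in $w\in\mathbb R^2$ of odd total degree at most $n$. Let $\mathcal C$ be the convex hull of $\{\Phi(w):w_2\ne0\}$.

If $\mathcal C$ were not the whole space, it would lie in a closed half-space. Some non-zero odd polynomial would then be bounded above on a dense subset of $\mathbb R^2$, and hence everywhere. By oddness it would be bounded, which is impossible.

Therefore $\Phi(1,0)$ is a finite convex combination of points $\Phi(w)$ with $w_2\ne0$. Use the coefficients as the law of $w$, and set $b=0$. Then $\mathbb Ef(x)^j=x_1^j$ for every odd $j\le n$. So $f^*(x)=x_1$, the learner is transversal to $f^*$, and $g\equiv0$. ∎

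**Proof of Corollary 1.** We have $\mathbb E_DB_\ell(f,f^*)=\mathbb E_D\ell(f)-\ell(f^*)=V_0+g$. Conditionally on $X$, the left side of (1) minus the right side is therefore

$$\big(\mathbb E[Y\mid X]-1\big)g(X)=-2\,\mathbb P(Y=-1\mid X)\,g(X).$$

This vanishes almost surely exactly when $\Delta=0$. Now apply (3) and the continuity of $h$. ∎

**Proof of Corollary 2.** Let $D$ be uniform on $\{1,\dots,M\}$. The learner $f_D$ is one-sided, is transversal to $\bar f$, and satisfies (G3). Apply (3), recalling that the infimum defining $\Delta$ is attained. ∎

## C Proofs for Section 4

**Proof of Theorem 3.** Regard $H(v)=(\ell_y(v))_y$ as a vector modulo constant vectors, with the quotient norm $\|(c_y)\|=\frac12(\max_yc_y-\min_yc_y)$. Then $H$ is $L$-Lipschitz for some $L$, and

$$\Delta=\sup_x\big\|\mathbb E_DH(f(x))-H(f_0(x))\big\|,\qquad\rho(\ell)=\inf_{P\text{ affine}}\ \sup_v\|H(v)-P(v)\|.$$

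The first expression is a true supremum by continuity. For $f_0=f^*$, any affine $P$ can be subtracted from $H$ without changing it. This gives $\Delta\le2\rho(\ell)$.

For the lower bound, assume $\Delta<\infty$. The rank condition implies that $W_0$ has a right inverse $J$. It also implies that $W$ maps $\ker W_0$ onto $\mathbb R^k$ almost surely.

*Step 1: finding distant zeros of $f_0$.* For either choice of central model, $f_0=\mathbb EF$, where $F$ is $f$ or $f_0$ itself. In both cases, $F$ has an integrable Lipschitz constant $\Lambda_F$ and is affine around $z$, with a slope $W_F$ of mean $W_0$. Dominated convergence gives $f_0(nz)/n\to W_0z=0$.

Put $\tau_n=|f_0(nz)|$, and let $B_n$ be the closed ball about $nz$ of radius $2\|J\|\tau_n+\sqrt n$. This radius is $o(n)$, so $B_n$ eventually lies in any given truncated cone around $z$.

The Lipschitz constant of $F(x)-W_Fx$ on $B_n$ is thus at most $2\Lambda_F$, and is almost surely zero for large $n$. By dominated convergence, the Lipschitz constant $\eta_n$ of $f_0(x)-W_0x$ on $B_n$ tends to zero.

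Once $\eta_n\|J\|\le\frac12$, the map $t\mapsto t-f_0(nz+Jt)$ is $\frac12$-Lipschitz on $\{|t|\le2\tau_n\}$. Its value at $0$ has norm $\tau_n$, so it maps this ball into itself and has a fixed point $t_n$. Put $x_n=nz+Jt_n$. Then $f_0(x_n)=0$, and $B_n$ contains the ball of radius $\sqrt n$ about $x_n$. Consequently, for every $x$,

$$f_0(x_n+x)\to W_0x,\qquad f(x_n+x)-f(x_n)\to Wx\quad\text{almost surely}.\tag{12}$$

*Step 2: averaging.* Let $Z$ be a standard Gaussian vector in $\ker W_0$, independent of $D$. For $t\in\mathbb R^k$ and $S>0$, define

$$P_{n,S}(t)=\mathbb E_{D,Z}\,H\big(f(x_n)+WJt+SWZ\big).$$

These functions share the Lipschitz constant $L\|J\|\,\mathbb E\Lambda$.

Average the bound defining $\Delta$ over the inputs $x_n+Jt+SZ$. The errors in (12) are at most $2(\mathbb E\Lambda_F)|x|$ and $2\Lambda|x|$ respectively, so dominated convergence applies. Since $W_0(Jt+SZ)=t$, we obtain

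$$\limsup_{n\to\infty}\|P_{n,S}(t)-H(t)\|\le\Delta\qquad\text{for all }t,S.\tag{13}$$

*Step 3: second differences.* Fix $t,u,u'\in\mathbb R^k$. Given $D$, the function

$$\psi(v)=H\big(f(x_n)+WJ(t+u)+v\big)-H\big(f(x_n)+WJt+v\big)$$

has norm at most $L\Lambda\|J\||u|$. Also, given $D$, the vector $WZ$ has a Gaussian density on $\mathbb R^k$. Let $\kappa_S$ be the $L^1$ distance between this density and its translate by $WJu'/S$. Then $\kappa_S\le2$, and $\kappa_S\to0$ almost surely. Therefore

$$\begin{aligned}&\big\|P_{n,S}(t+u+u')-P_{n,S}(t+u')-P_{n,S}(t+u)+P_{n,S}(t)\big\|\\&\qquad=\big\|\mathbb E[\psi(WJu'+SWZ)-\psi(SWZ)]\big\|\ \le\ L\|J\||u|\;\mathbb E[\Lambda\kappa_S].\end{aligned}$$

The last bound does not depend on $n$, and it tends to zero as $S\to\infty$.

By (13) and the Arzelà–Ascoli theorem, we can take locally uniform subsequential limits, first as $n\to\infty$ for each integer $S$, and then as $S\to\infty$. The limit $P$ is continuous and satisfies $\sup\|P-H\|\le\Delta$. All its second differences vanish, so $P-P(0)$ is additive. Being continuous, $P$ is affine. Hence $\rho(\ell)\le\Delta$. ∎

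**The Crammer–Singer loss.** Here $\ell_y(v)=\max_j(v_j+\mathbf 1[j\ne y])-v_y$. Taking $A(v)=\max_jv_j+\frac12$ and $a_y(v)=-v_y$ gives $\rho\le\frac12$. On the line $v=(s/2,-s/2,-2,\dots,-2)$, we have $\ell_1=(1-s)_+$ and $\ell_2=(1+s)_+$. The binary hinge loss therefore gives $\rho\ge\frac12$.

**Proof of Theorem 4.** Each alternative gives $g(tx)=0$, the second because $h$ is odd. We prove the converse.

Since $h'$ has bounded variation, there are a constant $c$ and a finite signed measure $\mu$ on $(0,\infty)$ with $h'(v)=c+\mu((v,\infty))$ for a.e. $v>0$. Thus

$$h(v)=cv+\int\min(a,v)\,\mu(da),\qquad v\ge0.$$

We have $\mu\ne0$, because $\ell$ is not linear odd.

Put $F=f(x)$ and $m=f_0(x)$. Define a signed measure on $(0,\infty)$ by

$$\nu(E)=\mathbb P(F\in E)-\mathbb P(-F\in E)-\mathbf 1_E(m)+\mathbf 1_E(-m).$$

Then $\int(1+u)\,|\nu|(du)<\infty$. Let $\kappa$ be the image of the finite signed measure $\mu(da)\,u\,\nu(du)$ under $(a,u)\mapsto a/u$. By oddness and homogeneity,

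$$0=g(tx)=\int h(tu)\,\nu(du)=ct\int u\,\nu(du)+\int\min(\lambda,t)\,\kappa(d\lambda)\qquad(t>0).$$

Taking the right derivative in $t$ shows that $\kappa((t,\infty))$ is constant. It tends to zero as $t\to\infty$, so $\kappa=0$.

Define $M(\zeta)=\int u^\zeta\,\nu(du)$. This function is continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and holomorphic inside it. For real $\tau$,

$$0=\int\lambda^{i\tau}\,\kappa(d\lambda)=\Big(\int a^{i\tau}\,\mu(da)\Big)\,M(1-i\tau).$$

The first factor is the Fourier transform of a non-zero finite measure in the variable $\ln a$. It is continuous and not identically zero, so it is non-zero on some interval. Hence $M$ vanishes on a segment of the line $\operatorname{Re}\zeta=1$.

By the Schwarz reflection principle and the identity theorem, $M$ vanishes on the whole strip. In particular, $M(i\tau)=0$ for all $\tau$. Uniqueness of Fourier transforms gives $\nu=0$.

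If $m=0$, this says that $F$ is symmetric. If $m\ne0$, evaluating $\nu$ at $\{|m|\}$ gives $\mathbb P(F=m)-\mathbb P(F=-m)=1$. So $F=m$ almost surely.

Finally, $t\mapsto g(tx)$ is continuous because $\ell$ is Lipschitz. In polar coordinates, $g=0$ a.e. is therefore equivalent to $g$ vanishing on almost every ray. This proves the last assertion. ∎
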